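# How Weak Can the Initial Classifier Be? Global Convergence of Self-Taught Learning with Instance Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few-shot learners often improve a classifier by selecting its most trustworthy pseudo-labels and retraining on them. In practice this works even when most initial pseudo-labels are wrong, whereas existing guarantees need two classes or an accurate start. We determine exactly which initial classifiers succeed in a basic model: any number $c$ of Gaussian classes with an unknown common covariance. Each class trusts a quota of its top-ranked instances and is refitted by least squares. For balanced, equidistant classes and an infinite unlabeled pool, the score of a class converges to its Bayes discriminant *if and only if* that class has a strict plurality in its first trusted set. No minimum separation is needed, and the initial precision may be arbitrarily close to $1/c$. Unknown, unequal class proportions are handled by starting with a small quota, and we show that this warm-up cannot be omitted. For a finite pool reused in every round, we prove a robust version with the sharp order of the number of rounds. When the labels are nearly linear in the features, the trusted set becomes exactly the true class, for any geometry of the class means.

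## 1 Introduction

A classifier trained on one example per class is unreliable, and in high dimension it is barely better than guessing. Self-taught learning, or self-training, tries to repair it with unlabeled data. The classifier labels the data, the most trustworthy pseudo-labels are kept, and the classifier is trained again. The danger is that it learns its own mistakes.

Instance Credibility Inference (ICI), due to Wang, Zhang, Yao and Fu [1], addresses this danger by regressing pseudo-labels on features and trusting the instances that need the least correction. Its guarantee concerns one selection step, under conditions on the unknown set of wrong labels. It does not say where the iteration ends. The authors ask whether the initial accuracy must exceed 50%. They report experiments suggesting that it need not, and leave the role of the initial classifier as an open question.

Two features make the question difficult. First, pseudo-label errors are functions of the features, so regression can reproduce them. Second, regression whitens the data, so the class directions have no more variance than any other direction. Near an uninformative classifier, one round is the identity map to first order.

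We answer the question for Gaussian classes and a least-squares version of the selection rule. The answer does not depend on accuracy. Among the instances first trusted for class $j$, class $j$ must be better represented than each other class, by any positive amount.

**Contributions.**

(i) We find the exact basin of attraction of the Bayes discriminant, for any number of equidistant classes, any dimension, any covariance and any positive separation (Theorem 1).

(ii) We extend the result to unknown class proportions. For prototype classifiers, we extend it to spherical noise with only a first moment (Theorem 1).

(iii) We treat finite pools and non-equidistant classes, and prove exact identification of the classes at low noise (Theorem 2). The number of labels needed does not depend on the dimension (Corollary 3).

(iv) We prove that iteration, selection and a growing quota are each needed (Proposition 4).

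**Scope.** We analyze a simplification of ICI, without its full regularization path or its nonlinear dimension reduction. Arbitrary geometry at high noise is not covered. Our bounds on the pool size are polynomial, and we do not claim that they are optimal.

## 2 Related work

### 2.1 Self-taught learning

Selecting top-ranked instances class by class is an established technique [2], [3]. Most of its theory concerns two classes. Oymak and Gulcu [4] study two Gaussians and list the multiclass case as future work. Frei et al. [5] reach the Bayes error for two isotropic classes when the initial error is below a small constant. Takahashi [6] finds, by the replica method, that an informative start suffices for two Gaussians. Chen et al. [7] show that Gaussian spurious features are removed from a sufficiently good initial classifier. The multiclass theory of Wei et al. [8] needs a pseudo-label error below $1/3$ in every class. We allow errors arbitrarily close to $1-1/c$, and our condition is also necessary.

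### 2.2 Alternating algorithms for mixtures

EM converges globally for two symmetric Gaussians with known covariance [9], [10]. With three components the likelihood can have bad local maxima [11]. Recent global results use overparameterization and separation [12], or dimension one [13]. Balance constraints improve the landscape and give local recovery guarantees [14], [15].

The closest algorithm to ours is that of Davis, Díaz and Wang [16]. They alternate regression and thresholding for two classes with unknown covariance, from a warm start. We know of no earlier exact basin for self-training with more than two classes.

### 2.3 Power iterations

Our update is a fixed-point iteration on whitened data, as in independent component analysis [17]. The idea that the largest initial coordinate wins comes from the tensor power method and its extensions [18], [19]. Those analyses use an objective that decomposes over an orthogonal basis. A hard threshold on overlapping classes gives no such decomposition. Lemma 6, an inequality supplied by the quota, takes its place.

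### 2.4 Few-shot learning with unlabeled data

When the mixture is identifiable from unlabeled data, labels only have to name its components [20]. We show that a simple self-training loop achieves this. Transductive few-shot methods can deteriorate when classes are unbalanced [21], which motivates our treatment of unknown proportions.

## 3 Methodology

### 3.1 Problem formulation

The label $y\in\{1,\dots,c\}$ has probabilities $\pi_y>0$. Given $y$, the feature $x\in\mathbb R^d$ is Gaussian with mean $m_y$ and covariance $W\succ0$. The means and the covariance are unknown. Let $\mathbf y$ be the one-hot label and write its population least-squares regression as
$$\mathbf y=b^*+\beta^{*\top}x+\varepsilon .$$
This is the linear model of [1] for correctly labeled instances. Its $j$-th column $\beta_j^*$ is the score for class $j$ that unlimited labeled data would give.

Least-squares fitted values are invariant under invertible affine maps of the features. We therefore state results in coordinates where $\mathbb Ex=0$ and $\operatorname{Cov}(x)=I$. The algorithm does not need these coordinates. In them,
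$$W=I-B,\qquad B=\sum_y\pi_ym_ym_y^\top,\qquad \beta_j^*=\pi_jm_j,$$
and $\|\beta\|$ is the standard deviation of the score $\langle\beta,x\rangle$. An *infinite pool* means that averages and quantiles are taken under the law of $x$.

### 3.2 Self-taught learning with a quota

ICI gives each instance an incidental parameter and ranks instances by the penalty $\lambda$ at which that parameter vanishes. We simplify this by holding the regression at its least-squares fit $\hat f_j$ and allowing only nonnegative corrections. The correction for giving $x$ the label $j$ is then $(1-\hat f_j(x)-\lambda)_+$. The most credible instances are thus those with the largest fitted values.

> **Algorithm 1** (run separately for each class $j$)
>
> **Input:** an unlabeled pool, an initial vector $\beta^0\ne0$, and quotas $\kappa_0,\kappa_1,\ldots\in(0,1)$.
>
> **Repeat** for $t=0,1,\dots$:
> 1. Let the trusted set $S_t$ be the fraction $\kappa_t$ of the pool with the largest scores $\langle\beta^t,x\rangle$.
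> 2. Regress $\mathbf 1_{S_t}$ on $x$ over the pool, with an intercept. Let $\beta^{t+1}$ be the slope.
>
> **Inference** (balanced classes): assign $x$ to the class with the largest standardized score.

For balanced classes, meaning $\pi_y=1/c$, we take $\kappa_t=1/c$. As in [3], the trusted sets of different classes may overlap.

### 3.3 Extension to unknown class proportions

Suppose we know only a number $0<\kappa\le\min_y\pi_y$. We run $T_0$ *warm-up* rounds with quota $\kappa$. We then estimate $\pi_j$ by Pearson's method of moments [22]. Let $k_3,k_4$ be the third and fourth cumulants of the current score, and solve
$$\frac{k_4}{|k_3|^{4/3}}=u^{2/3}-2u^{-4/3},\qquad u=\frac{1-2\hat\pi_j}{\sqrt{\hat\pi_j(1-\hat\pi_j)}}. \tag{1}$$
As a function of $\hat\pi_j$, the right side is a continuous decreasing bijection from $(0,\frac12)$ to $\mathbb R$. All later rounds use the quota $\hat\pi_j$.

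### 3.4 Extension to prototypes

The *prototype version* replaces step 2 by taking $\beta^{t+1}$ to be the mean of $S_t$ minus the mean of the pool. We study it, without whitening, in the following *spherical model*. The classes are balanced and $x=m_y+\xi$, where the means are centered, distinct and equidistant. The noise $\xi$ is independent of $y$, spherically symmetric and integrable. Its one-dimensional marginal density is continuous and strictly decreasing on $[0,\infty)$.

## 4 Identifiability from a weak initial classifier

Fix a class $j$ and let $a_y=\langle\beta,m_y\rangle$ be the mean score of class $y$. Define the *lead* of class $j$ and the *spread* of the other classes by
$$g(\beta)=a_j-\max_{y\ne j}a_y,\qquad h(\beta)=\max_{y\ne j}a_y-\min_{y\ne j}a_y .$$
We say that the run *succeeds* if $\beta^t/\|\beta^t\|\to m_j/\|m_j\|$. We use two conditions.

**(C1: Isotropic noise)** $\operatorname{Cov}(\varepsilon)=(1-\rho)\operatorname{Cov}(\mathbf y)$ for some $\rho\in(0,1)$.

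**(C2: Plurality)** $g(\beta^0)>0$.

C1 says that the features explain the same fraction $\rho$ of the variance of every contrast between classes. Equivalently, $B$ is $\rho$ times a projection of rank $c-1$. Then $W^{-1}m_j=m_j/(1-\rho)$, so $m_j$ is the direction of the Bayes discriminant of class $j$. Every two-class model with distinct means satisfies C1. For balanced classes, C1 says that all pairs of means have the same Mahalanobis distance $\Delta$, where
$$\Delta^2=2c\rho/(1-\rho).$$

C2 says that $S_0$ contains a larger fraction of class $j$ than of any other class. For balanced classes, this means that $j$ is the unique most frequent true label in $S_0$.

**Theorem 1 (Exact basin of attraction).** *Let the pool be infinite, and assume C1 in parts 1–3.*

1. *If C2 fails, the run does not succeed, whatever the quotas.*
2. *If the classes are balanced and C2 holds, the run succeeds at a geometric rate. If C2 holds for every class, the classification error tends to the Bayes error.*
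3. *For arbitrary proportions with $\pi_j<\frac12$, if C2 holds, the procedure of Section 3.3 succeeds for every sufficiently large $T_0$. The same is true with $\pi_j$ in place of $\hat\pi_j$.*
4. *In the spherical model, the prototype version succeeds if and only if C2 holds.*

*Remark.* In the balanced case, every initial vector outside a finite union of hyperplanes converges to the Bayes discriminant of its plurality class. When $d\ge c$, adding a large component orthogonal to the means preserves C2 and brings the precision of $S_0$ arbitrarily close to $1/c$. The runs do not interact, so the pool may also contain classes that have no labeled example.

Now let the classes be balanced, and let the pool consist of $n/c$ independent instances from each class. The same pool is used in every round. Put
$$\nu=2\ \text{ if } c=2,\qquad \nu=1\ \text{ if } c\ge3,$$
and let $\|\cdot\|_\infty$ denote the largest absolute row sum of a matrix. The robust forms of our conditions are as follows.

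**(C1′: Nearly isotropic noise)** For some $\rho\in(0,1]$,
$$c\,\big\|\operatorname{Cov}(\varepsilon)-(1-\rho)\operatorname{Cov}(\mathbf y)\big\|_\infty\le\alpha\rho .$$

**(C2′: Plurality with a margin)** For some $\delta\in(0,1]$ and $K_0\ge1$,
$$g(\beta^0)\ge\delta\|\beta^0\|,\qquad h(\beta^0)\le K_0\,g(\beta^0).$$

**(C3: Large pool)** $n\ge C\,d\,\delta^{-2\nu-2}\log^2n$.

Here and below, $C$ denotes a sufficiently large constant that depends only on $c$, $K_0$ and a lower bound on $\rho$.

**Theorem 2 (Finite pools and general geometry).** *Assume C3, and C1′ with $144(1+K_0)^3\alpha\le1$. With probability at least $1-2/n$, the following hold simultaneously for all $\beta^0$ satisfying C2′ and all $t\ge C(\delta^{-\nu}+\log n)$.*

1. *The score is close to the fully supervised score:*
$$\left\|\frac{\beta^t}{\|\beta^t\|}-\frac{\beta_j^*}{\|\beta_j^*\|}\right\|\le C\Big(\alpha+\sqrt{d/n}\,\log n\Big).$$
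2. *If also $\mathbb E\|\varepsilon\|^2\le1/(C\log n)$ and $n\ge Cd^2\log^3n$, then $S_t$ is exactly the set of instances of class $j$.*

*Remark.* C1′ covers nearly equidistant classes at any noise level. With $\rho=1$, it also covers every geometry for which $\mathbb E\|\varepsilon\|^2\le\alpha/c^2$. In particular, the noise bound in part 2 implies C1′. Part 2 is thus a counterpart, for the whole iteration, of the identifiability theorem of [1]. It needs neither irrepresentability nor sparsity of the wrong labels.

**Corollary 3 (Few-shot learning in any dimension).** *Assume C1 and balanced classes. Draw $s$ labeled instances per class, with class averages $\bar x_j$. Start class $j$ from $\beta^0=\hat\Sigma^{-1}(\bar x_j-\bar x)$, where $\bar x$ and $\hat\Sigma$ are the mean and covariance of the pool.*

1. *For an infinite pool, all runs succeed if and only if the Bayes rule assigns each $\bar x_j$ to class $j$ without a tie. This has probability at least $1-c^2e^{-s\Delta^2/8}$.*
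2. *If $n\ge Cd^{\nu+2}\log^5n$, the conclusion of Theorem 2(1) holds for all classes with probability at least $1-c^3e^{-s\Delta^2/72}-3/n$. Here $\alpha=0$, $K_0=1$ and $\delta^{-1}=C\sqrt{d+\log n}$.*

The proofs are in Appendices A and B.

## 5 Ablation study

We examine the ingredients of the algorithm analytically. The proofs are in Appendix C.

**Proposition 4.** *Assume C1 and an infinite pool. Except in part 3, the classes are balanced.*

1. ***Iteration.*** *If $g(\beta^0)=\delta\|\beta^0\|$ with $0<\delta\le1/C$, and $h(\beta^0)\le K_0g(\beta^0)$, then $g(\beta^t)\le4\delta\|\beta^t\|$ for all $t\le\delta^{-\nu}/C$.*
2. ***Selection.*** *Suppose instead that each round labels every instance by its largest fitted value and refits by least squares. A pseudo-class of initial mass at most $1/C$ then disappears in the limit. This can happen even when all initial slopes are the $\beta_j^*$.*
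3. ***Growing quota.*** *There is a three-class model with $\pi_j<\frac12$, and a start satisfying C2 with precision above 88%, for which the constant quota $\pi_j$ fails.*
4. ***Keeping old pseudo-labels.*** *Suppose each round uses a fresh pool, and the regression uses all past pools with their original pseudo-labels. Then C2 still implies success.*

Part 1 shows that the term $\delta^{-\nu}$ in Theorem 2 is sharp. From an equally weak start, two classes take quadratically more rounds than three or more. Together with Theorem 1(3), part 3 gives a case where trusting a few instances first succeeds and trusting the correct number immediately does not.

## 6 Conclusion

For self-taught learning with a per-class quota, plurality is the exact requirement on the initial classifier in the isotropic model. With a margin, it remains sufficient for finite pools, and for any geometry at low noise. It remains open whether the same criterion governs the full regularization path of ICI, and what replaces it for strongly overlapping classes that are far from equidistant.

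## Appendix A: Proof of Theorem 1

Take $j=1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\operatorname{osc}(u)=\max_yu_y-\min_yu_y$. Define the $c\times c$ matrices
$$G_{yk}=\pi_k\langle m_y,m_k\rangle,\qquad E=G-\rho(I-\mathbf 1\pi^\top).$$
We have $\operatorname{Cov}(\mathbf y)-\operatorname{Cov}(\varepsilon)=\operatorname{diag}(\pi)G$. Hence C1 says that $E=0$, and in that case we set $\alpha=0$. Under C1′, the matrix $E$ is symmetric, $E\mathbf 1=0$ and $\|E\|_\infty\le\alpha\rho$. In both cases
$$\operatorname{osc}(Eu)\le\alpha\rho\operatorname{osc}(u). \tag{2}$$

For $\beta\neq0$, let $S=\{\langle\beta,x\rangle\ge\theta\}$ have probability $\kappa$, and put
$$\sigma^2=\beta^\top W\beta,\quad z_y=\frac{a_y-\theta}{\sigma},\quad p_y=\Phi(z_y),\quad \phi_y=\phi(z_y),\quad \bar\phi=\sum_y\pi_y\phi_y .$$
Thus $p_y=\mathbb P(S\mid y)$ and $\sum_y\pi_yp_y=\kappa$. Write $\beta=\beta_\parallel+\beta_\perp$, where $\beta_\parallel$ is the projection on the span of the means. Number the other classes so that $z_2\ge\dots\ge z_c$. When $g>0$, define
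$$K=\frac hg,\qquad N=\frac{\|\beta_\perp\|}{g},\qquad \ell=z_1-z_2=\frac g\sigma,$$
$$A=\frac{p_1-p_2}{\ell},\qquad M=(1-\rho)\bar\phi+\rho A,\qquad D=A-\max(\bar\phi,\phi_2).$$
Note that $A$ is the average of $\phi$ over $[z_2,z_1]$, and that $z_2-z_c=K\ell$.

The nonzero eigenvalues of $B$ are those of $G$, so they are at least $\rho/2$. Also $\beta^\top B\beta=\operatorname{Var}(a_y)\le\operatorname{osc}(a)^2/4$. Therefore $\|\beta_\parallel\|\le\operatorname{osc}(a)/\sqrt{2\rho}$ for every vector $\beta$. Apply this to $\beta$ and to $\beta/g-\beta_1^*/\rho$, noting that the mean scores of $\beta_1^*$ form the first column of $G$. This gives
$$\frac1\ell\le\frac{\|\beta\|}{g}\le N+\frac{1+K}{\sqrt{2\rho}},\qquad \Big\|\frac\beta g-\frac{\beta_1^*}\rho\Big\|\le N+\frac{K+\alpha}{\sqrt{2\rho}}. \tag{3}$$
Under C1 it therefore suffices to show that $K$ and $N$ tend to zero.

**Proposition 5 (One round).** *The population update $V=\mathbb E[x\mathbf 1_S]$ satisfies $V_\perp=(\bar\phi/\sigma)\beta_\perp$. Up to a common additive constant, its mean scores are*
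$$(1-\rho)\bar\phi\,z+\rho\,p+E(p-\bar\phi z). \tag{4}$$

*Proof.* Gaussian conditioning gives $\mathbb E[x\mathbf 1_S\mid y]=p_ym_y+\phi_yW\beta/\sigma$. Average over $y$, using $W\beta=\beta-\sum_y\pi_ya_ym_y$ and $\sum_y\pi_ym_y=0$. We obtain
$$V=\frac{\bar\phi}{\sigma}\beta+\sum_y\pi_y(p_y-\bar\phi z_y)\,m_y .$$
The first claim follows. Inner products with the means give $\bar\phi z+G(p-\bar\phi z)$ up to a constant, which is (4). ∎

The quota enters only through the two inequalities
$$\text{(Q1)}\quad p_1+p_2\le1,\qquad\qquad \text{(Q2)}\quad \pi_1\phi_1\le(1-\pi_1)\phi_2 .$$

**Lemma 6 (Quota inequality).** *Let $z_1\ge z_2$, with strict inequality in parts 2 and 3.*

1. *If $\kappa\le\min_y\pi_y$, then Q1 holds. If $\kappa=\pi_1\le\frac12$ and Q1 holds, then Q2 holds, strictly when $\pi_1<\frac12$.*
2. *Under Q1, we have $z_2\le-\ell/2$, $\phi_c\le\dots\le\phi_2\le\phi_1$, and $A\ge e^{\ell^2/12}\sqrt{\phi_1\phi_2}$.*
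3. *Under Q1 and Q2, we have $\bar\phi\le\sqrt{\phi_1\phi_2}$. Hence $D\ge(1-e^{-\ell^2/12})A$ and $M\le A$.*

*Proof.* (1) The first claim follows from $(\min_y\pi_y)(p_1+p_2)\le\kappa$. For the second, let $q$ be the $\pi$-weighted average of $p_2,\dots,p_c$. The quota and Q1 give
$$q=\frac{\pi_1}{1-\pi_1}(1-p_1),\qquad q\le p_2\le\tfrac12 .$$
The Gaussian isoperimetric function $\mathcal I=\phi\circ\Phi^{-1}$ satisfies $\mathcal I''=-1/\mathcal I$. It is strictly concave, symmetric about $\frac12$, and vanishes at $0$. Hence
$$\phi_2=\mathcal I(p_2)\ge\mathcal I(q)\ge\frac{\pi_1}{1-\pi_1}\,\mathcal I(1-p_1)=\frac{\pi_1}{1-\pi_1}\,\phi_1 .$$
The second inequality is strict if $\pi_1<\frac12$.

(2) Q1 says that $z_1\le-z_2$, which gives the first two claims. The average of $z^2$ over $[z_2,z_1]$ is $(z_1^2+z_2^2)/2-\ell^2/6$. Jensen's inequality for the exponential then gives the bound on $A$.

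(3) Q2 says that $\pi_1\le\phi_2/(\phi_1+\phi_2)$. By part 2,
$$\bar\phi\le\phi_2+\pi_1(\phi_1-\phi_2)\le\frac{2\phi_1\phi_2}{\phi_1+\phi_2}\le\sqrt{\phi_1\phi_2}.$$
Also $\phi_2\le\sqrt{\phi_1\phi_2}$, so the remaining claims follow from part 2. ∎

*Proof of Theorem 1.* A superscript $+$ denotes the value after one round.

**Part 1.** When $E=0$, the $y$-th entry of (4) is a strictly increasing function of $z_y$, and the function is the same for all $y$. The order of the mean scores, including ties, never changes. If $g(\beta^0)\le0$, then $g(\beta^t)\le0$ for all $t$. Since $g(m_1)>0$, the run does not succeed.

**Part 2.** By Proposition 5, $g^+=\ell M$ and $\|\beta_\perp^+\|=N\ell\bar\phi$. Under Q1 we have $p_2-p_c\le K\ell\phi_2$. Therefore
$$K^+\le\Big(1-\frac{\rho(A-\phi_2)}M\Big)K,\qquad N^+=\Big(1-\frac{\rho(A-\bar\phi)}M\Big)N. \tag{5}$$
Under Q1 and Q2, Lemma 6 bounds both factors by
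$$1-\rho\big(1-e^{-\ell^2/12}\big). \tag{6}$$
For balanced classes, Q1 and Q2 hold in every round. Thus $K$ and $N$ do not increase, and (3) keeps $\ell$ bounded away from zero. By (6), $K$ and $N$ tend to zero geometrically, and (3) gives success.

Here the $m_j$ have equal norms, so the Bayes rule is $\arg\max_j\langle m_j,x\rangle$. Ties have probability zero, and the error converges by dominated convergence.

**Part 3.** We first show that $K\to0$ if the warm-up is continued forever. During the warm-up Q1 holds. The vector $z$ stays bounded, because $W\succ0$ and $\sum_y\pi_y\Phi(z_y)=\kappa$. Thus $A/M$ is bounded below. Lemma 6(2) gives $A-\phi_2\ge(1-e^{-\ell^2/12})A$. By (5), $K$ is nonincreasing, and it tends to zero unless $\ell\to0$.

Suppose that $\ell\to0$. Then $\phi_1/\phi_2\to1$, so Q2 eventually holds because $\pi_1<\frac12$. From then on $N$ is nonincreasing, and (3) bounds $\ell$ away from zero. This is a contradiction, so $K\to0$.

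The score is $a_y$ plus an independent Gaussian, so its third and fourth cumulants are those of $a_y$. The variable $(a_y-a_2)/g$ differs from $\mathbf 1_{\{y=1\}}$ by at most $K$. A Bernoulli variable with mean $\pi_1$ has skewness $u=(1-2\pi_1)/\sqrt{\pi_1(1-\pi_1)}$ and excess kurtosis $u^2-2$. Since (1) is scale invariant, $\hat\pi_1\to\pi_1$ as $T_0\to\infty$.

Now consider the compact set of unit vectors with $a_1\ge a_2=\dots=a_c$, and the quota $\pi_1$. On this set
$$p_2=\frac{\pi_1}{1-\pi_1}(1-p_1)<1-p_1,$$
so Q1 and Q2 both hold strictly. By continuity and compactness there is $\eta>0$ such that Q1 and Q2 hold whenever $g>0$, $K\le\eta$, and the quota is within $\eta$ of $\pi_1$. For large $T_0$ these conditions hold at the end of the warm-up. They persist by (5), and the argument of part 2 applies.

**Part 4.** Let $f$ and $F$ be the marginal density and distribution function of the noise. Normalize $\|\beta\|=1$, and put $z_y=a_y-\theta$ and $p_y=F(z_y)$. Equidistance gives $G=\rho(I-\mathbf 1\mathbf 1^\top/c)$ for some $\rho>0$. Thus (3) holds with $\sigma=1$ and with $m_1/c$ in place of $\beta_1^*$. By spherical symmetry,
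$$\mathbb E[x\mathbf 1_S]=J\beta+\frac1c\sum_yp_ym_y,\qquad 0<J\le\mathbb E\|\xi\| .$$
Up to scale and an additive constant, the new mean scores are $Jz+\rho p$. Their order is preserved, which proves necessity.

The quota gives $z_1\le-z_2$. If $g>0$, then $A>f(z_2)$ and
$$K^+\le\frac{J+\rho f(z_2)}{J+\rho A}\,K,\qquad N^+=\frac{J}{J+\rho A}\,N .$$
Both ratios are nonincreasing, so (3) keeps $\ell$ bounded away from zero. The pair $(z_1,z_2)$ then stays in a compact set on which $A-f(z_2)>0$. Hence $K$ and $N$ tend to zero geometrically. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 3

The classes are now balanced and $\kappa=1/c$, so Q1 and Q2 hold whenever $g>0$. The next lemma shows that the effect of anisotropy is a small multiple of the progress made in a round, however slow that progress is.

**Lemma 7.** *If $g>0$ and $K\le K_0$, then*
$$\operatorname{osc}(p-\bar\phi z)\le36(1+K)^3\ell D,\qquad \frac DA\ge\frac1{C(1+N)^{\nu}},\qquad \ell D\ge\frac1{C(1+N)^{\nu+1}} .$$

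*Proof.* We first show that
$$D\ge(A-\phi_2)/6. \tag{7}$$
For $c=2$ we have $\bar\phi=\phi_2$, so this is immediate. For $c\ge3$, put $R=\phi_1/\phi_2\ge1$. By Q2, $\pi_1\le1/\max(3,R+1)$. By Lemma 6(2), $A-\phi_2\ge(\sqrt R-1)\phi_2$. Hence
$$\bar\phi-\phi_2\le\pi_1(R-1)\phi_2\le\frac{\sqrt R+1}{\max(3,R+1)}(A-\phi_2).$$
The last fraction is largest at $R=2$, where it is less than $5/6$. This proves (7).

Next, Lemma 6(2) and $\ell\le2|z_2|$ give
$$\log\frac A{\phi_2}\ge\frac{z_2^2-z_1^2}4+\frac{\ell^2}{12}=\frac{\ell|z_2|}2-\frac{\ell^2}6\ge\frac{\ell|z_2|}6, \tag{8}$$
$$\log\frac{\phi_2}{\phi_c}=K\ell|z_2|+\frac{K^2\ell^2}2\le(K+K^2)\,\ell|z_2| .$$
So $\log(A/\phi_c)\le6(1+K)^2\log(A/\phi_2)$. Since $1-e^{-kt}\le k(1-e^{-t})$ for $k\ge1$ and $t\ge0$,
$$A-\phi_c\le6(1+K)^2(A-\phi_2)\le36(1+K)^2D .$$
Let $r=p-\bar\phi z$. Then $r_1-r_2=\ell(A-\bar\phi)$, and $r_y-r_k=\int_{z_k}^{z_y}(\phi-\bar\phi)$ for $y,k\ge2$. The number $\bar\phi$ and the values of $\phi$ on $[z_c,z_2]$ all lie in $[\phi_c,A]$. Thus $\operatorname{osc}(r)\le(1+K)\ell(A-\phi_c)$, which proves the first claim.

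If $c=2$, then $|z_2|=\ell/2$. If $c\ge3$, then $p_c\le\frac13$, so $0.43\le|z_c|\le(1+2K)|z_2|$. In both cases $\ell|z_2|\ge\ell^\nu/C$. By (3), $\ell\ge1/(C(1+N))$. The second claim now follows from (7) and (8).

Finally, $p_1\ge1/c$ and $p_2\le\frac12$, so $[z_2,z_1]$ meets $[\Phi^{-1}(1/c),0]$. Therefore
$$\ell A=p_1-p_2\ge\min(\ell,1)/C. \tag{9}$$
Multiplying by $D/A$ gives the third claim. ∎

**Lemma 8.** *Assume C3 and put $\omega=d\log n/n$. With probability at least $1-1/n$, we have $\|\hat\Sigma-I\|+\|\bar x\|\le C\sqrt\omega$, and for every $\beta\ne0$ the sample update differs from $V$ by at most $\epsilon:=C\sqrt{d/n}\log n$.*

*Proof.* Let $P_n$ be the empirical law of the pool and $P$ the law of $x$. We apply two standard facts within each class. With a suitable $C$, they hold together with probability at least $1-1/n$.

First, the sample mean and sample covariance of $n/c$ standard Gaussian vectors are within $C\sqrt\omega$ of $0$ and $I$ [24, Ch. 4]. This gives the first claim. Second, intersections of two open or closed half-spaces have VC dimension $O(d)$. The relative Vapnik–Chervonenkis inequality [23, Sec. 5] therefore gives, for all such sets $H$,
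$$|P_n(H)-P(H)|\le C\big(\sqrt{\omega P(H)}+\omega\big). \tag{10}$$

Let $u$ be a unit vector and let $\chi$ be $\langle u,x\rangle$ clipped to $[-b,b]$, where $b=\sqrt c+2\sqrt{\log n}$. Since $\|m_y\|\le\sqrt c$ and $W\preceq I$, clipping occurs with $P$-probability at most $n^{-2}$. By (10), it occurs with $P_n$-probability at most $C\omega$. By Cauchy–Schwarz, clipping changes the integral over any set by at most $C\sqrt\omega$, under either law.

The sample trusted set $\hat S$ lies between an open half-space $H$ with normal $\beta$ and its closure. Write the positive and negative parts of $\chi$ as integrals of indicators of half-spaces. Then (10) gives
$$|P_n(\chi\mathbf 1_{\hat S})-P(\chi\mathbf 1_H)|\le Cb\sqrt\omega .$$
It also gives $|P(H)-1/c|\le C\sqrt\omega$. The half-spaces $H$ and $S$ are nested, so $|P(\chi\mathbf 1_H)-P(\chi\mathbf 1_S)|\le Cb\sqrt\omega$.

Taking the supremum over $u$ yields $\|P_n(x\mathbf 1_{\hat S})-V\|\le Cb\sqrt\omega$. The sample slope is $\hat\Sigma^{-1}\big(P_n(x\mathbf 1_{\hat S})-\bar x/c\big)$, and $\|V\|\le1$. The second claim follows. ∎

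*Proof of Theorem 2.* Work on the event of Lemma 8. For $1\le L\le2/\delta$, consider the region
$$\mathcal R_L=\{\beta:\ g>0,\ K\le K_0,\ N\le L\}.$$
By C2′, $\beta^0\in\mathcal R_{1/\delta}$. Since $G\preceq I$, we have $\|m_y-m_k\|\le\sqrt{2c}$. Sampling therefore adds to (4) a vector with oscillation at most $\sqrt{2c}\,\epsilon$.

Put $\tau=\rho D/M\in(0,1)$. By Lemma 7, on $\mathcal R_L$ we have $\sqrt{2c}\,\epsilon\le\eta_N\,\rho\ell D$ with $\eta_N=C\epsilon L^{\nu+1}$. By C3, $\eta_N\le\frac14$. Set
$$\eta_K=36(1+K_0)^3\alpha+\eta_N\le\tfrac12 .$$
By (2) and Lemma 7, the term in (4) involving $E$ and the sampling error have total oscillation at most $\eta_K\rho\ell D=\tau\eta_K\ell M$. Repeating the calculation of (5) with these errors gives
$$g^+\ge\ell M(1-\tau/2),$$
$$h^+\le\ell M\big((1-\tau)K+\tau\eta_K\big),\qquad \|\beta_\perp^+\|\le\ell M\big((1-\tau)N+\tau\eta_N\big).$$
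Hence, for $X\in\{K,N\}$ and every $\eta\ge\eta_X$,
$$X^+-2\eta\le\frac{1-\tau}{1-\tau/2}(X-2\eta)\le(1-\tau/2)(X-2\eta)_+ . \tag{11}$$

Taking $\eta=\frac12$ shows that $\mathcal R_L$ is invariant. While $N\ge2$, Lemma 7 and $M\le A$ give $\tau\ge(N-1)^{-\nu}/C$. By (11), the quantity $(N-1)_+^\nu$ then decreases by at least $1/C$ per round. After at most $C\delta^{-\nu}$ rounds, the iterate lies in $\mathcal R_2$.

On $\mathcal R_2$ we have $\tau\ge1/C$, $\eta_N\le C\epsilon$ and $\eta_K\le C(\alpha+\epsilon)$. After $C\log n$ further rounds, and at all later times, (11) gives
$$N\le C\epsilon,\qquad K\le C(\alpha+\epsilon). \tag{12}$$
Since $\|\beta_1^*\|^2=G_{11}/c\ge\rho/(4c)$, part 1 follows from (3).

For part 2, write $x_i=m_{y_i}+\xi_i$. The span of the means has dimension $c-1$, and the trace of $W$ on it is $c-1-\operatorname{tr}G=c\,\mathbb E\|\varepsilon\|^2$. By Gaussian tail bounds, with probability at least $1-1/n$,
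$$\max_i\|\xi_{i,\parallel}\|\le C\sqrt{\mathbb E\|\varepsilon\|^2\log n},\qquad \max_i\|\xi_{i,\perp}\|\le C\sqrt{d\log n}.$$
We have $\|\beta_\parallel\|\le Cg$ and, by (12), $\|\beta_\perp\|\le C\epsilon g$. The hypotheses of part 2 therefore give $|\langle\beta,\xi_i\rangle|<g/2$ for all $i$. Every instance of class 1 outranks every other instance, so the top $n/c$ instances are exactly class 1. ∎

*Proof of Corollary 3.* Write $\bar x_j=m_j+\xi$ with $\xi\sim N(0,W/s)$. Under C1, $g(m_j)=\rho c$ and $h(m_j)=0$. For $y\neq k$, the variable $\langle\xi,m_y-m_k\rangle$ has variance $2c\rho(1-\rho)/s$.

For an infinite pool, $\beta^0=\bar x_j$. Thus C2 says exactly that the Bayes rule assigns $\bar x_j$ to class $j$ without a tie. Each of the $c(c-1)$ comparisons fails with probability $\Phi(-\sqrt s\,\Delta/2)\le e^{-s\Delta^2/8}$. Part 1 follows from Theorem 1.

For part 2, with probability at least $1-c^3e^{-s\Delta^2/72}-1/n$, we have $|\langle\xi,m_y-m_k\rangle|\le\rho c/3$ and $\|\bar x_j\|\le C\sqrt{d+\log n}$ for all $j,y,k$. By Lemma 8, $\|\beta^0-\bar x_j\|\le C\sqrt{\omega(d+\log n)}$. By the bound on $n$, this changes differences of mean scores by at most $\rho c/6$. Hence $g(\beta^0)\ge\rho c/2\ge h(\beta^0)$, so C2′ and C3 hold with the stated parameters. The event used in Theorem 2 is the same for all classes, which completes the proof. ∎

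## Appendix C: Proof of Proposition 4

**Part 1.** By (5), $K\le K_0$ throughout. Since $\sigma\ge\|\beta_\perp\|$, we have $\ell\le1/N$. While $N\ge1$, it follows that $\operatorname{osc}(z)\le C/N$ and $\max_y|z_y|\le C$. For $c=2$, moreover, $\max_y|z_y|=\ell/2$. Both $A$ and $\bar\phi$ are averages of values of $\phi$ on $[z_c,z_1]$, so
$$\log(A/\bar\phi)\le\operatorname{osc}(z)\max_y|z_y|\le CN^{-\nu}.$$
Now $N^+=N\bar\phi/M\ge N\bar\phi/A$, and hence $(N^+)^\nu\ge N^\nu-C$. By (3), initially $N\ge1/(2\delta)$. Thus $N\ge1/(4\delta)$ for $\delta^{-\nu}/C$ rounds. Finally, $g/\|\beta\|\le1/N$.

**Part 2.** Let a pseudo-class have mass $q\le1/(2c)$. Its fitted value is $q+\langle v,x\rangle$, where $\|v\|\le\sqrt q$ by Cauchy–Schwarz. The $c$ fitted values sum to one, so this class is chosen only if $\langle v,x\rangle\ge1/(2c)$. Markov's inequality for the fourth moment gives $q^+\le Cq^2$. A small enough initial mass therefore tends to zero. With any initial slopes, such a mass is obtained by lowering one intercept.

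**Part 3.** Take $d=2$, $\pi=(0.45,\,0.05,\,0.5)$ and $\rho=0.8$, with $j=1$ and quota $0.45$. The required means exist because $\rho(\operatorname{diag}(\pi)^{-1}-\mathbf 1\mathbf 1^\top)$ is positive semidefinite of rank two. Here $\beta_\perp=0$, so $\operatorname{Var}(z_y)=\rho/(1-\rho)=4$. Let $A'$ be the average of $\phi$ over $[z_3,z_2]$. By (4),
$$K^+=\frac{(1-\rho)\bar\phi+\rho A'}{(1-\rho)\bar\phi+\rho A}\,K .$$
As $K\to\infty$, the vector $z$ tends to $(\zeta,\zeta,\zeta-4)$, where $\Phi(\zeta)+\Phi(\zeta-4)=0.9$. This gives $1.2<\zeta<1.3$. In the limit,
$$A=\phi(\zeta)<0.195,\qquad A'=\frac{0.9-2\Phi(\zeta-4)}4>0.22 .$$
So from any sufficiently large finite $K$, the ratio $K$ grows geometrically and the scores of classes 1 and 2 merge. Such a start satisfies C2, and its precision is $\pi_1p_1/\kappa=p_1>\Phi(1.2)>0.88$.

**Part 4.** The slope fitted on all past pools is the average of the past updates. After rescaling, $\beta^{t+1}=\beta^t+V(\beta^t)$ for $t\ge1$. The two summands order the classes in the same way, so $g$ and $h$ add. By (5) and (6), for $X\in\{K,N\}$,
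$$X^+\le\Big(1-\rho\big(1-e^{-\ell^2/12}\big)\frac{g(V)}{g^+}\Big)X .$$
As before, $\ell$ stays bounded away from zero. By (9), so does $g(V)\ge\rho\ell A$. Also $g^+=O(t)$, because $\|V\|\le1$. Since $\sum_t1/t$ diverges, $K$ and $N$ tend to zero. ∎
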